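\documentclass[11pt, reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title[On the robustness of nonparametric empirical Bayes]{On the robustness of
nonparametric empirical Bayes\\ when precision predicts parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Let $X_1, \ldots, X_n$ be independent estimates with $X_i \mid \vartheta_i \sim
\Norm(\vartheta_i, \sigma_i^2)$, where the standard errors are known and labeled so that
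$\sigma_1 \ge \cdots \ge \sigma_n > 0$. The parameters are drawn independently, each from
its own prior $G_{(i)}$, and we assume only that $\E[\vartheta_i^2] \le V$ for every $i$.
In particular, the distribution of $\vartheta_i$ may vary with $\sigma_i$ in any way. An
empirical Bayesian ignores this and fits one prior to all units by nonparametric maximum
likelihood \citep[NPMLE,][]{kw}:
\[
\hat G \in \operatorname*{arg\,max}_{G} \sum_{i=1}^n \log f_{G,\sigma_i}(X_i), \qquad
f_{G,\sigma}(x) \equiv \int \varphi_\sigma(x-\theta)\, G(d\theta).
\]
Here $\varphi_\sigma$ is the $\Norm(0,\sigma^2)$ density and $G$ ranges over all
distributions on $\R$. The resulting posterior means $\hat\vartheta_i = \E_{\hat G}
[\theta \mid X_i, \sigma_i]$ have risk
\[
R_n \equiv \frac1n \sum_{i=1}^n \E\big[(\hat\vartheta_i - \vartheta_i)^2\big].
\]
How badly can this procedure do when no single prior is correct?

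This note determines the worst case of $R_n$ up to universal constants. \Cref{thm:main}
shows that, if the standard errors lie in a compact interval $I \subset (0,\infty)$ and
$n$ is large given $(V, I)$, then
\begin{equation}
\label{eq:answer}
\sup_{G_{(1)}, \ldots, G_{(n)}} R_n \;\asymp\; \Psi_n \equiv \frac1n \sum_{i=1}^n
\min\Big\{V,\ \sigma_i^2 \log\frac{en}{i}\Big\}.
\end{equation}
The constants depend on neither $V$ nor $I$. Thus the large-sample risk never exceeds a
fixed multiple of $V$, however large and however unequal the standard errors are. For
comparison, the minimax risk is
\[
R_n^* \equiv \frac1n \sum_{i=1}^n \frac{V\sigma_i^2}{V+\sigma_i^2} \asymp \frac1n
\sum_{i=1}^n \min\{V, \sigma_i^2\},
\]
attained by linear shrinkage against the priors $\Norm(0,V)$. In large samples, the NPMLE
therefore loses at most a factor of order $\log(e\sigma_1^2/\sigma_n^2)$ relative to the
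minimax rule, and for some standard errors it does lose that much (\cref{cor:minimax}).
Since the procedure is translation equivariant, the second moments may be taken about any
common center.

The closest earlier results hold the wrong prior fixed. \citet{chen2023} bounds the risk
of its posterior mean uniformly in $\sigma$, provided that it has the correct mean, a
bounded variance, and tails of index greater than two. \citet{chen2026} proposes running
the NPMLE after standardizing by the conditional mean and variance of $\vartheta_i$ given
$\sigma_i$. He shows that a population version of this method is within a bounded multiple
of minimax, where the multiple depends on the signal-to-noise ratios. \Cref{thm:main}
concerns the prior that is actually fitted. With $V=1$, it also covers the standardized
problem when the two conditional moments are known.\footnote{For equal $\sigma_i$, the
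NPMLE targets the average of the $G_{(i)}$, and \citet{jz} give regret bounds. The regret
bounds of \citet{jiang} and \citet{sgs} for unequal $\sigma_i$ assume a common prior.
\citet{gikl} point out this limitation and, following \citet{xkb}, replace the likelihood
with an unbiased risk estimate. Analyses of the NPMLE usually convert Hellinger distance
into regret, at a logarithmic cost that is unavoidable in general \citep{cw}. We do not
use that conversion. We know of no earlier bound like \eqref{eq:answer} for the NPMLE under
unrestricted dependence between $\vartheta_i$ and $\sigma_i$.}

One cannot get \eqref{eq:answer} by applying a bound for fixed priors to the fitted one,
because no moment of the fitted prior of order above one is controlled by $V$
(\cref{rem:example}). The NPMLE may place a little mass very far out, and so present
different prior means to units with different standard errors. Most of our work goes into
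showing that this effect does not accumulate across scales. We start with
\cref{lem:residual}, which handles small standard errors. The proof of \cref{thm:main}
handles large ones by combining a bound on the fitted prior (\cref{lem:structure}) with a
risk inequality for heavy-tailed priors (\cref{lem:fixed}). These supporting lemmas are
proved afterwards.

It is convenient to treat $(X,\sigma)$ as a random pair and to write $\E_\sigma$ and
$\P_\sigma$ for conditioning on $\sigma$. We write $\E[Y;B] = \E[Y\one_B]$. Given a prior
$G$, define
\[
D_\sigma(u) = \E_\sigma\Big[\frac{\varphi_\sigma(X-u)}{f_{G,\sigma}(X)}\Big], \qquad
D(u) = \E[D_\sigma(u)],
\]
and let $D_\sigma(J)$ and $D(J)$ be their integrals against a distribution $J$. Call $G$
\emph{pseudo-true} if
\begin{equation}
\label{eq:foc}
D(u) \le 1 \quad \text{for all } u \in \R.
\end{equation}
This is the first-order condition for maximizing $\E \log f_{G,\sigma}(X)$. In particular,
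$\hat G$ exists and is pseudo-true for the empirical distribution of $(X_i,\sigma_i)$
\citep{lindsay}. We denote the first two posterior moments by $m = \E_G[\theta \mid
X,\sigma]$ and $S = \E_G[\theta^2 \mid X,\sigma]$. The first claim below is the familiar
self-consistency of the NPMLE \citep{laird}.

\begin{lemma}
\label{lem:residual}
Let $(X,\sigma)$ have any distribution, let $G$ be pseudo-true, and draw $\theta$ from the
posterior under $G$ given $(X,\sigma)$. Then $D = 1$ $G$-almost everywhere and $\theta
\sim G$. Moreover, if $B = \{s/2 < \sigma \le s\}$ has probability $w > 0$, then
\[
\E\big[e^{(X-\theta)^2/(4s^2)}; B\big] \le e \qquad\text{and}\qquad
\E\big[(m-X)^2; B\big] \le 4s^2 w \log(e/w).
\]
\end{lemma}

\begin{proof}
The law of $\theta$ has density $D$ with respect to $G$. Since $D \le 1$, this density is
one almost everywhere. Next, for every $u$,
\[
1 \ge \int D(\theta+u)\,G(d\theta) = \E\exp\Big(\frac{u(X-\theta)}{\sigma^2} -
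\frac{u^2}{2\sigma^2}\Big).
\]
Averaging over $u \sim \Norm(0,s^2)$ gives
\[
1 \ge \E\Big[\frac{\sigma}{\sqrt{\sigma^2+s^2}} \exp\Big(\frac{s^2(X-\theta)^2}
{2\sigma^2(\sigma^2+s^2)}\Big)\Big] \ge \frac1{\sqrt5}\,
\E\big[e^{(X-\theta)^2/(4s^2)};B\big].
\]
The last claim follows from Jensen's inequality, conditionally on $B$.
\end{proof}

\Cref{lem:residual} makes no use of $V$, and it deteriorates as the standard errors grow.
To do better, we measure the size of $G$ at each scale $b>0$ by
\[
T(b) = G(|\theta|>b), \qquad \mu(b) = \int_{|\theta|\le b} \theta\,dG, \qquad
\xi(b) = |\mu(b)| + \frac1b\int \min(\theta^2,b^2)\,dG,
\]
and by the Hellinger distance $h(b) = \|\sqrt{f_{G,b}} - \sqrt{\varphi_b}\|_{L^2}$. Note
that $bT(b) \le \xi(b) \le 2\int|\theta|\,dG$ and $h^2 \le 2$. Boundedness of $\xi$ means,
roughly, that $G$ has bounded truncated means and tails no heavier than Cauchy.

By the \emph{population model} we mean that $X = \vartheta + \sigma Z$, where $Z \sim
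\Norm(0,1)$ is independent of $(\vartheta,\sigma)$, $\sigma$ lies in a compact subset of
$(0,\infty)$, and $\E_\sigma[\vartheta^2] \le V$. In this model, \cref{lem:residual} shows
that a pseudo-true $G$ satisfies
\begin{equation}
\label{eq:self}
M_2 \equiv \int\theta^2\,dG = \E[S] < \infty.
\end{equation}
From here on, $c$ and $C$ are positive universal constants whose values may change between
occurrences. The constants in $O(\cdot)$ are universal too, and any further dependence is
shown by a subscript.

\begin{theorem}
\label{thm:main}
There are universal constants $0<c<C<\infty$ with the following property. For every $V>0$
and every compact interval $I \subset (0,\infty)$, there is an $n_0 = n_0(V,I)$ such that,
for all $n \ge n_0$ and all $\sigma_1 \ge \cdots \ge \sigma_n$ in $I$,
\[
c\,\Psi_n \le \sup R_n \le C\,\Psi_n .
\]
The supremum is over priors $G_{(1)},\ldots,G_{(n)}$ with second moments at most $V$, and
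$\hat G$ is any measurable choice of the NPMLE. The lower bound still holds if every
$G_{(i)}$ is required to have mean zero.
\end{theorem}

We do not optimize $c$ and $C$, and our $n_0$ is not explicit. Some restriction on $n$ is
needed: for fixed $n$ and fixed standard errors, $\Psi_n$ vanishes as $V \to 0$, while the
risk at $\vartheta_1=\cdots=\vartheta_n=0$ does not.

\begin{proof}
Rescale so that $V=1$. We first prove both bounds in the population model. Let $\sigma^*$
be the nonincreasing function on $(0,1)$ such that $\sigma^*(U) \sim \sigma$ for uniform
$U$. Define
\[
\psi(\tau)^2 = \min\{1, \sigma^*(\tau)^2\log(e/\tau)\}, \qquad
\Psi = \int_0^1\psi(\tau)^2\,d\tau, \qquad R(G) = \E[(m-\vartheta)^2].
\]

\emph{Upper bound.} We claim that $R(G) \le C\Psi$ for every pseudo-true $G$. Take $s_0$
from \cref{lem:structure}. For every $\sigma$,
\begin{equation}
\label{eq:perclass}
\E_\sigma[S + m^2/4] \le M_2 + C + C s_0^2\, h(\sigma)^2\, \one\{\sigma<s_0\}.
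\end{equation}
Indeed, if $T(\sigma) \le 1/2$, this follows from \cref{lem:fixed}, because $\xi(\sigma)
\le C$ for $\sigma \ge s_0$ and $\xi(\sigma) \le Cs_0h(\sigma)$ for $\sigma<s_0$ by
\cref{lem:hellinger}(i). If $T(\sigma)>1/2$, then $\sigma<s_0$ and $h(\sigma) \ge c$ by
the same lemma, while $\E_\sigma[m^2] \le \E_\sigma[S] \le Cs_0^2$ by
\cref{lem:pointwise}(i).

Now average \eqref{eq:perclass} over $\sigma$. By \eqref{eq:self}, the possibly enormous
term $M_2$ cancels. By \cref{lem:structure}, what remains is $\E[m^2] \le C$. Hence $R(G)
\le C$, which proves the claim if $\P(\sigma \le 1) < 1/2$, since then $\Psi \ge 1/2$.

Suppose instead that $\P(\sigma \le 1) \ge 1/2$. Then $s_0 \le C$ by \cref{lem:structure}.
So $\E_\sigma[S] \le C$ for $\sigma \le 1$ by \cref{lem:pointwise}(i), and $\E_\sigma[S]
\le M_2+C$ for all $\sigma$ by \eqref{eq:perclass}. Now \eqref{eq:self} gives $M_2 \le C +
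M_2/2$. Thus $M_2 \le C$, and \eqref{eq:perclass} yields
\begin{equation}
\label{eq:each}
\E_\sigma[(m-\vartheta)^2] \le C \quad\text{for every } \sigma.
\end{equation}
For integer $j$, let $Q_j = \P(\sigma>2^{j-1})$ and $t_j = 4^j\log(e/Q_j)$. Let $j_0$ be
the first index with $t_{j_0} \ge 1$. Since $w\log(e/w)$ increases on $(0,1]$,
\cref{lem:residual} shows that the range $2^{j-1}<\sigma\le2^j$ contributes at most
$Ct_jQ_j$ to the risk. Using this for $j<j_0$ and \eqref{eq:each} for the other ranges,
\[
R(G) \le C\sum_{j \le j_0}\min(1,t_j)\,Q_j
= C\int_0^1 \sum_{j\le j_0:\ Q_j>\tau}\min(1,t_j)\,d\tau.
\]
Because $t_{j+1} \ge 4t_j$, the inner sum is at most three times its largest term. Each
term is at most $4\psi(\tau)^2$, since $\tau<Q_j$ implies $\sigma^*(\tau)>2^{j-1}$. This
proves the claim.

\emph{Lower bound.} Let $\sigma = \sigma^*(U)$ and $\vartheta = \pm\psi(U)/4$, with an
independent fair sign. Let $\Psi_0 = \E\min(1,\sigma^2)$. We claim that every pseudo-true
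$G$ satisfies
\begin{equation}
\label{eq:lower}
\Psi \le C\,(R(G)+\Psi_0).
\end{equation}
Put $A=256$, and call $\tau$ \emph{exposed} if $\psi(\tau) \ge A\max\{\sigma^*(\tau),
\psi(\sqrt\tau)\}$. Since $v\log(e/v) \le 1$, we have $\int_0^1\psi(\sqrt\tau)^2d\tau =
\int_0^1 2v\psi(v)^2dv \le 2\Psi_0$. So the unexposed $\tau$ contribute at most
$3A^2\Psi_0$ to $\Psi$.

Fix an exposed $\tau$, and let $b=\psi(\tau)/16$ and $\Lambda = \log(e/\tau) \ge A^2$. On
the event $U \ge \sqrt\tau$ we have $|\vartheta| \le b/8$. As $\psi(\sqrt\tau)<1$, we also
have $\sigma^2 \le 2\psi(\sqrt\tau)^2/\Lambda \le b^2/(128\Lambda)$ there. On this event,
therefore, $|X|>b/4$ has conditional probability at most $e^{-\Lambda} \le \tau$. When
$|X| \le b/4$,
\[
\P_G(|\theta|>b \mid X,\sigma) \le e^{-b^2/(4\sigma^2)}
\frac{\varphi_\sigma(X)}{f_{G,\sigma}(X)} \le \tau\,\frac{\varphi_\sigma(X)}{f_{G,\sigma}(X)}.
\]
Self-consistency now gives $T(b) \le \sqrt\tau+\tau+\tau D(0) \le 3\sqrt\tau$.

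Next, condition on $U=\tau$. Then $|\vartheta|=4b$, $\sigma \le b$, and $b^2/\sigma^2 \le
\Lambda/256$. With probability at least $1/2$ we have $|X| \le 5b$. In that case
$f_{G,\sigma}(X) \ge \varphi_\sigma(6b)/2$, and $|\theta|\varphi_\sigma(X-\theta) \le
6b\varphi_\sigma(0)$ for all $\theta$. Consequently,
\[
|m| \le b + 12\,b\,T(b)\,e^{18b^2/\sigma^2} \le b + 36\,b\,e^{(1-\Lambda)/2+\Lambda/10} \le 2b.
\]
The conditional risk is thus at least $2b^2 = \psi(\tau)^2/128$, and \eqref{eq:lower}
follows.

\emph{Passage to the limit.} Take any sequence of problems with $n \to \infty$ and
standard errors in $I$. Along a subsequence, $\tau \mapsto \sigma_{\lceil n\tau\rceil}$
converges almost everywhere to some $\sigma^*$, so that $\Psi_n \to \Psi>0$. Along a
further subsequence, the average of the laws of $(\vartheta_i,\sigma_i)$ converges weakly
to a law $P$. For continuous $g \ge 0$, the inequality $\E[\vartheta^2g(\sigma)] \le
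\E[g(\sigma)]$ survives the limit, so $P$ defines a population model. We show that
\begin{equation}
\label{eq:limit}
\inf_G R(G) \le \liminf R_n \le \limsup R_n \le \sup_G R(G),
\end{equation}
where $G$ ranges over the pseudo-true priors for $P$.

Write $X_i = \vartheta_i+\sigma_iZ_i$, using the same sequence $Z_i$ for all $n$. By
Hoeffding's inequality and the Borel--Cantelli lemma, the empirical distribution of
$(\vartheta_i,\sigma_i,Z_i)$ converges weakly to $P \otimes \Norm(0,1)$ almost surely.
Also, $n^{-1}\sum Z_i^4$ is almost surely bounded. Fix such a realization. Apply
\cref{lem:residual} to the empirical distribution, on finitely many dyadic ranges that
cover $I$. It shows that the sequence $\hat G$ is tight and that
\begin{equation}
\label{eq:ui}
\frac1n\sum_i(\hat\vartheta_i-\vartheta_i)^4 \le C_I\Big(1+\frac1n\sum_iZ_i^4\Big).
\end{equation}
If $\hat G \to G$ weakly along a subsequence, then the marginal densities and the
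posterior means converge uniformly on compact sets of $(x,\sigma)$. By Fatou's lemma,
\eqref{eq:foc} passes to the limit, so $G$ is pseudo-true for $P$. By \eqref{eq:ui}, the
average loss converges to $R(G)$. Thus every limit point of the average loss has this form,
almost surely. Since \eqref{eq:ui} also bounds the average loss in $L^2$, we obtain
\eqref{eq:limit}.

By the population upper bound and \eqref{eq:limit}, every sequence of problems has
$\limsup R_n/\Psi_n \le C$. For the lower bound, choose $\vartheta_i = \pm\frac14
\min\{1,\sigma_i^2\log(en/i)\}^{1/2}$, whose limit is the model in \eqref{eq:lower}.
Alternatively, choose $\vartheta_i \sim \Norm(0,1)$, under which any estimator has risk at
least $R_n^*$, and note that $\liminf R_n^* \ge \Psi_0/2$. By \eqref{eq:lower} and
\eqref{eq:limit}, the larger of these two risks has lower limit at least $c\Psi$. As the
sequence of problems was arbitrary, the required $n_0$ exists after adjusting $c$ and $C$.
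\end{proof}

\begin{corollary}
\label{cor:minimax}
Under the conditions of \cref{thm:main},
\[
\sup R_n \le C\,R_n^*\,\log\Big(e\min\Big\{\frac{V}{R_n^*},\
\frac{\sigma_1^2}{\sigma_n^2}\Big\}\Big).
\]
For each value of $\sigma_1^2/\sigma_n^2$ and all large $n$, there are standard errors for
which this bound is attained up to a universal constant.
\end{corollary}

\begin{proof}
Let $\tau \in (0,1]$. The terms of $\Psi_n$ with $i>n\tau$ contribute at most
$2R_n^*\log(e/\tau)$. The other terms contribute at most $\tau V$, and also at most
$2R_n^*(\sigma_1^2/\sigma_n^2)\,\tau\log(e^2/\tau)$. Take $\tau=R_n^*/V$ or $\tau =
\sigma_n^2/\sigma_1^2$. For sharpness, let a fraction $w$ of the variances equal
$V/\log(e/w)$, and let the rest equal $wV/\log(e/w)$. Then $\Psi_n \ge cwV$, while $R_n^*
\le CwV/\log(e/w)$.
\end{proof}

\begin{remark}
\label{rem:example}
The fitted prior really can have heavy tails. Let $(\vartheta,\sigma)=(1,1)$ with
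probability $s^{-3/2}$, let $(\vartheta,\sigma)=(0,s)$ otherwise, and send $s \to \infty$.
Let $J$ be the mean-zero prior on $\{1,-s^{3/4}\}$, which has variance $s^{3/4}$. The
Kullback--Leibler divergence of the true density from $f_{J,\sigma}$ is at most $s^{-3/4}$
in the first group. In the second group, $f_{J,s} \ge c\varphi_s$ by Jensen's inequality,
so the divergence is at most $C\iint(e^{uu'/s^2}-1)\,dJ\,dJ = O(s^{-5/2})$.

Since $\E\log(f_{J,\sigma}/f_{G,\sigma}) \le \log D(J) \le 0$, a pseudo-true $G$ has
average divergence $O(s^{-9/4})$. The first group then forces $G \to \delta_1$ weakly,
while the second forces $|\mu(s)| \le Csh(s) = O(s^{-1/8})$ by \cref{lem:hellinger}(i). So
$\theta$ is not uniformly integrable along any subsequence, and $\int|\theta|^p\,dG \to
\infty$ for every $p>1$, although $|\vartheta| \le 1$.
\end{remark}

We turn to the two lemmas behind the upper bound. In the first, it matters that the
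coefficient of $M_2$ is exactly one.

\begin{lemma}
\label{lem:fixed}
Let $G$ be any prior with second moment $M_2<\infty$ and $T(\sigma) \le 1/2$. If $X \sim
\Norm(\vartheta,\sigma^2)$ for a fixed $\vartheta$, then
\[
\E[S+m^2/4] \le M_2 + C\big(\vartheta^2+\xi(\sigma)^2\big).
\]
\end{lemma}

\begin{proof}
Rescale so that $\sigma=1$, and use the notation of \cref{lem:pointwise}. Part (i) of that
lemma settles the case $|\vartheta|>1$. For $|\vartheta| \le 1$, let $\rho =
\xi(1)+|\vartheta|$ and $L_\vartheta(z) = e^{\vartheta z-\vartheta^2/2} \le
1+|\vartheta|e^{2|z|}$. By \eqref{eq:L}, $L-L_\vartheta \ge L_\out-\rho e^{2|z|}$. We
claim that, for all $z$,
\begin{equation}
\label{eq:key}
S\,(L-L_\vartheta) \ge \tfrac14m^2L_\vartheta - C\rho^2e^{C|z|}.
\end{equation}
If $L_\out \le 2\rho e^{2|z|}$, then $|m|+S \le C\rho e^{C|z|}$ by \eqref{eq:mS}, and
\eqref{eq:key} follows. Otherwise $L-L_\vartheta \ge L_\out/2>0$. The Cauchy--Schwarz
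inequality gives $m_\out^2 \le SL_\out/L$, and so
\[
S\,(L-L_\vartheta) \ge \tfrac12m_\out^2L \ge \tfrac12m_\out^2L_\vartheta \ge
\big(\tfrac14m^2-\tfrac12m_\inn^2\big)L_\vartheta .
\]
Again \eqref{eq:mS} gives \eqref{eq:key}. Finally, integrate \eqref{eq:key} against
$\varphi_1$ and use $\int SL\varphi_1 = M_2$.
\end{proof}

\begin{lemma}
\label{lem:structure}
In the population model with $V=1$, let $G$ be pseudo-true. There is an $s_0 \ge 1$ such
that
\[
T(s_0) \le \frac12, \qquad \sup_{b \ge s_0}\xi(b) \le C, \qquad
\P(\sigma \le 1)+\E[h(\sigma)^2;\sigma<s_0] \le \frac{C}{s_0^2}.
\]
\end{lemma}

\begin{proof}
Let $A \ge e$ be a large constant and $\eta \le 1/2$ a small one, both chosen below. Take
$s_0$ from \cref{lem:base}. It remains to bound $M = \sup_{b\ge s_0}\xi(b)$, which is
finite by \eqref{eq:self}. Suppose that $M>1$, and divide $\vartheta$, $\theta$, $\sigma$,
and $X$ by $M$. Let $\delta=1/M$ and $s_1=s_0/M$. In the new units, $V=\delta^2$,
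$\sup_{b\ge s_1}\xi(b)=1$, and
\[
\xi(b) \le C_\eta\delta+\min\{2\eta b,\ C_\eta\delta^2b/s_1^2\} \quad\text{for } b \ge s_1.
\]
Let $b_0=\max(A,s_1^2)$. On $[s_1,b_0]$, the right side is at most $C_\eta\delta+2\eta A$.
For large $A$, \cref{lem:maximum} applies and extends the bound beyond $b_0$. Hence
\[
1 = \sup_{b \ge s_1}\xi(b) \le C_\eta\delta + C\eta A + C/\log A.
\]
Choose $A$, and then $\eta$, so that the last two terms add up to at most $1/2$. These
choices are universal, and they give $M \le 2C_\eta$.
\end{proof}

\begin{lemma}
\label{lem:base}
In the population model with $V=1$, let $G$ be pseudo-true and $0<\eta\le1/2$. There is an
$s_0 \ge 1$ such that $T(s_0) \le \eta$,
\begin{equation}
\label{eq:below}
\P(\sigma\le1)+\E[h(\sigma)^2;\sigma<s_0] \le C_\eta/s_0^2,
\end{equation}
and $\xi(b) \le C_\eta+\min\{2\eta b,\ C_\eta b/s_0^2\}$ for all $b \ge s_0$.
\end{lemma}

\begin{proof}
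Let $\gamma = c\eta^3$ with $c$ small. Since $\sum_{j\ge0}4^{-j}\big(1+\int_{|\theta|\le
2^j}\theta^2dG\big)<3$, there is an $r = 2^j \le 2^{3/\gamma}$ with
\[
v \equiv 1+\int_{|\theta|\le r}\theta^2\,dG \le \gamma r^2.
\]
If $T(r) \le \eta$, take $s_0=r$. Then $s_0 \le C_\eta$, so \eqref{eq:below} holds and
$h(s_0) \le C_\eta/s_0$.

Suppose that $T \equiv T(r)>\eta$. Consider the competing prior
\[
J = (1+T/2)\,G|_{[-r,r]} + \tfrac12(T+T^2)\,\delta_0,
\]
and let $r_0=\sqrt\eta\,r/20$, which is at least one for small $c$. If $\sigma \le r_0$,
$|x| \le r/4$, and $|\theta|>r$, then $\varphi_\sigma(x-\theta) \le \varphi_\sigma(x)/3$.
Hence $f_{J,\sigma}(x) \ge (1+T/2)f_{G,\sigma}(x)$ for such $\sigma$ and $x$. By
Chebyshev's inequality,
\[
D_\sigma(J) \ge (1+\eta/2)(1-32r_0^2/r^2) \ge 1+\eta/4 \quad\text{for } \sigma \le r_0.
\]
For all $\sigma$, \cref{lem:hellinger}(ii) gives $D_\sigma(J) \ge 1+h(\sigma)^2/2 -
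2v/\sigma^2$. Define $s_0 = \inf\{s \ge r_0: h(s)^2 \le 8v/s^2\}$. Because $D(J) \le 1$,
this infimum is finite, and
\[
\frac\eta4\,\P(\sigma\le r_0)+\frac14\,\E[h(\sigma)^2; r_0<\sigma<s_0] \le \frac{2v}{s_0^2}.
\]
This proves \eqref{eq:below}. By continuity, $h(s_0) \le \sqrt{8v}/s_0 \le C_\eta/s_0$.
By \cref{lem:hellinger}(i), $T(s_0) \le C\sqrt v/r_0 \le C\sqrt{\gamma/\eta} \le \eta$.

In both cases, \cref{lem:hellinger}(i) gives $\xi(s_0) \le C_\eta$ and $\int_{s_0}^bT(s)\,ds
\le C_\eta(1+b/s_0^2)$. This integral is also at most $\eta b$. The last claim now follows
from
\[
\xi(b) \le \xi(s_0)+2\int_{|\theta|>s_0}\min(|\theta|,b)\,dG \le
3\xi(s_0)+2\int_{s_0}^bT(s)\,ds. \qedhere
\]
\end{proof}

Our next aim is \cref{lem:maximum}, which carries a bound on $\xi$ from one scale to all
larger scales. The idea is that substantial mass near a distant point $b>0$ lowers the
likelihood of units with $\sigma \ll b$. It can be optimal only if the noisier units, taken
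together, gain from a higher prior mean. No such unit gains once the mean that it is shown
is already too high.

To make this precise, fix $(\vartheta,\sigma)$ and define
\[
k(u) = \int\frac{\varphi_\sigma(x-\vartheta)\varphi_\sigma(x-u)}{f_{G,\sigma}(x)}\,dx, \qquad
L(z) = \frac{f_{G,\sigma}(\sigma z)}{\varphi_\sigma(\sigma z)}, \qquad
K(y) = \E\Big[\frac1{L(y+Z)}\Big].
\]
Then $D_\sigma(u)=\E_\sigma[k(u)]$ and $\int k\,dG=1$. Completing the square, and applying
the Cauchy--Schwarz inequality, we get respectively
\begin{equation}
\label{eq:k}
k(u) = e^{u\vartheta/\sigma^2}K\Big(\frac{u+\vartheta}\sigma\Big), \qquad
k(u) \ge e^{-(u-\vartheta)^2/(4\sigma^2)}.
\end{equation}
Let $\kappa=-(\log K)''$. In units where $\sigma=1$, we have $L'=mL$, and $m'$ is the
posterior variance. Gaussian integration by parts gives $K'=-\E[m/L]=\E[Z/L]$ and
$K''=-\E[Zm/L]$, with $m$ and $L$ evaluated at $y+Z$. Therefore
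\begin{equation}
\label{eq:N}
K(y)^2\kappa(y) = \frac12\iint\frac{(z-z')(m(z)-m(z'))}{L(z)L(z')}\,
\varphi_1(z-y)\varphi_1(z'-y)\,dz\,dz' \ge 0.
\end{equation}
Also $\kappa \le 1$, since $e^{y^2/2}K(y)=\E[e^{yZ}/L(Z)]$ is log-convex. Returning to
general $\sigma$, put $\ell=\log k$ and $\lambda_\sigma=-\sigma K'(0)/K(0)$. From $0 \le
\kappa \le 1$ we obtain
\begin{equation}
\label{eq:ell}
0 \le -\ell''(u) \le \sigma^{-2}, \qquad
|\sigma^2\ell'(u)+\lambda_\sigma| \le |u|+2|\vartheta|.
\end{equation}
The number $\lambda_\sigma$ is the prior mean shown to units with standard error $\sigma$,
in the following sense.

\begin{lemma}
\label{lem:mean}
Let $G$ have a finite first moment. Suppose that $\sigma$ exceeds a universal constant and
that $\xi(b) \le 1$ for all $b \ge \sigma$. Let $\rho=\frac14\sigma\sqrt{\log\sigma}$.
Then $K(0)=1+O(1/\sigma)$, and for some function $\omega$ with values in $[0,1]$,
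\[
\lambda_\sigma = \mu(\rho)+\int_{\rho<|\theta|\le40\rho}\theta\,\omega(\theta)\,dG +
O(\sigma^{-1/10}).
\]
In particular, $|\lambda_\sigma| \le C$.
\end{lemma}

\begin{proof}
Let $\nu=1/\sigma$ and $r=\rho/\sigma$, and change units so that the noise has variance
one. Now $\xi(b) \le \nu$ for $b \ge 1$. Expectations in this proof are over $Z$. On
$\{L<1\}$, \eqref{eq:L} bounds both $1-L$ and $L_\out$ by $\nu(1+|z|)$, so $|m| \le C\nu
e^{C|z|}$ there by \eqref{eq:mS}. Let $W=\min(1,L^{-2})$. Since $\E[L]=1$ and $1/L \le
4e^{|z|}$, it follows that $1 \le K(0) \le 1+C\nu$, that
\[
\E[1-W] \le 2\,\E[(L-1)_+] = 2\,\E[(1-L)_+] \le C\nu,
\]
and that
\[
-K'(0) = \E[L'/L^2] = \E[L'W]+O(\nu^2) = \int\theta\,\omega(\theta)\,dG+O(\nu^2),
\]
where $\omega(\theta)=\E[W(\theta+Z)]$. For $|\theta| \le r$, H\"older's inequality gives
\[
1-\omega(\theta) = \E\big[e^{\theta Z-\theta^2/2}(1-W)\big] \le
e^{3\theta^2/2}(C\nu)^{3/4} \le C\nu^{21/32}.
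\]
As $\int_{|\theta|\le r}|\theta|\,dG \le \sqrt{r\nu}$, replacing $\omega$ by one on $[-r,r]$
costs $O(\nu^{11/10})$.

Since $W \le 1/L$, the range $|\theta|>40r$ contributes at most the expectation of
\[
\frac1{L(Z)}\int_{|\theta|>40r}|\theta|\,e^{\theta Z-\theta^2/2}\,dG.
\]
For $|Z| \le 10r$, this is at most $4e^{|Z|}\sup_{\theta>40r}\theta e^{-\theta^2/4}$. For
$|Z|>10r$, it is at most $\sqrt S \le C(1+|Z|)$. Its expectation is therefore $O(\nu^2)$.
Finally, the two main terms are bounded by $|\mu(r)|+40rT(r) \le 41\nu$. Divide by $K(0)$
and restore the units.
\end{proof}

The next three lemmas share the following setting, in which $b_0$ exceeds a sufficiently
large universal constant:
\begin{equation}
\label{eq:setting}
\text{$G$ is pseudo-true in the population model,} \quad V=\delta^2\le1, \quad
\xi(b)\le1 \text{ for } b \ge \sqrt{b_0}.
\end{equation}
For $b \ge b_0$, we refer to $(b,3b/2]$ and $[-3b/2,-b)$ as the positive and negative
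\emph{shells} at $b$. A shell is \emph{heavy} if its $G$-probability is at least
$1/(b\log^2b)$, and \emph{light} otherwise. Let
\[
\alpha(b)=b/\log b, \qquad \beta(b)=b/(\log b)^{1/4}.
\]
We write $o(1)$ for a term bounded in absolute value by a universal function of $b$ that
vanishes as $b\to\infty$. Note that $T(\sqrt b) \le 1/2$ under \eqref{eq:setting}.

\begin{lemma}
\label{lem:curvature}
Assume \eqref{eq:setting}, and suppose that the positive shell at $b \ge b_0$ is heavy. If
$\sigma \ge \beta(b)$ and $|\vartheta| \le \sigma$, then for all $u,u' \in [-11b,11b]$,
\[
-\ell''(u) \ge b^{1-o(1)}/\sigma^4 \qquad\text{and}\qquad \ell''(u')/\ell''(u) \le b^{o(1)}.
\]
\end{lemma}

\begin{proof}
Let $\epsilon$ be the mass of the shell and $t=b/\sigma \le (\log b)^{1/4}$, so that
$e^{C(1+t^2)}=b^{o(1)}$. Let $y=(u+\vartheta)/\sigma$ and $y'=(u'+\vartheta)/\sigma$. Both
are at most $11t+1$ in absolute value, and $-\ell''(u)=\kappa(y)/\sigma^2$. By
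\eqref{eq:L}, $K(y)$ and $K(y')$ are $b^{o(1)}$. It therefore suffices to study the right
side of \eqref{eq:N}, which we call $N(y)$. We measure $\theta$ in units of $\sigma$.

For $|z| \le 1$, the posterior probabilities of $[-t/2,t/2]$ and $(t,3t/2]$ are at least
$b^{-o(1)}$ and $\epsilon b^{-o(1)}$. So the posterior variance satisfies $m'(z) \ge
\epsilon t^2b^{-o(1)}$. Restricting \eqref{eq:N} to $|z|,|z'| \le 1$ gives
\[
N(y) \ge \epsilon t^2b^{-o(1)} \ge b^{1-o(1)}/\sigma^2 \ge \sigma^{-2},
\]
which proves the first claim.

For the second, the fraction in \eqref{eq:N} is at most $Ce^{C(|z|+|z'|)}$ by
\cref{lem:pointwise}, and $|y|,|y'| \le \sqrt{\log\sigma}$. Hence the region
$\max(|z|,|z'|)>4\sqrt{\log\sigma}$ contributes at most $\sigma^{-2} \le N(y)$ to $N(y')$.
Outside this region, replacing $y'$ by $y$ changes the integrand by a factor of at most
$\exp(Ct\sqrt{\log\sigma})$. As $t\sqrt{\log\sigma}$ decreases in $\sigma$, it is at most
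$(\log b)^{3/4}$. Thus $N(y') \le b^{o(1)}N(y)$.
\end{proof}

We will compare each shell with one reference point $a$ near zero. Let $J_0$ be the law of
$\theta \sim G$ clipped to $[-2\delta,2\delta]$. Then $f_{J_0,\sigma} \ge f_{G,\sigma}$ on
that interval, so $D_\sigma(J_0) \ge \P_\sigma(|X|\le2\delta) \ge 1/2$ for $\sigma \le
\delta$. We can therefore fix $a \in [-2\delta,2\delta]$ with
\begin{equation}
\label{eq:a}
\E[D_\sigma(a);\sigma\le\delta] \ge \tfrac12\,\P(\sigma\le\delta), \qquad
D_\sigma(a) \ge e^{-3\delta^2/\sigma^2} \ \text{ for all } \sigma.
\end{equation}
The second inequality holds for any such $a$, by \eqref{eq:k} and Jensen's inequality. For
$\sigma,s \ge \sqrt{b_0}$, define
\[
p_\sigma = \E_\sigma[k'(a);|\vartheta|\le\sigma^2], \qquad F(s)=\E[p_\sigma;\sigma>s].
\]
Thus $F(s)$ measures how much the units with $\sigma>s$ gain from a higher prior mean.
Log-concavity gives $K(y) \le K(0)e^{-\lambda_\sigma y/\sigma}$. Hence, by \eqref{eq:k},
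\eqref{eq:ell}, and \cref{lem:mean},
\begin{equation}
\label{eq:ka}
k(a) \le C \quad\text{and}\quad |\ell'(a)| \le C(1+|\vartheta|)/\sigma^2
\qquad\text{when } |\vartheta|\le\sigma^2.
\end{equation}
By \eqref{eq:ell} again, $\sigma^2p_\sigma = -\lambda_\sigma\E_\sigma[k(a);|\vartheta|\le
\sigma^2]+O(\delta)$. The last expectation lies in $[c,C]$ by \eqref{eq:k} and
\eqref{eq:ka}. Therefore
\begin{equation}
\label{eq:p}
|p_\sigma| \le C/\sigma^2, \qquad\text{and}\qquad p_\sigma>0 \implies \lambda_\sigma \le C\delta.
\end{equation}

\begin{lemma}
\label{lem:shell}
Assume \eqref{eq:setting}. If the positive shell at $b \ge b_0$ is heavy, then $F(s)>0$
for all $s \in [\alpha(b),\beta(b)]$. If the negative shell is heavy, then $F(s)<0$ for
all such $s$.
\end{lemma}

\begin{proof}
By reflection, we need only treat the positive shell. Let $\epsilon$ be its mass, let $H$
be $G$ conditioned on it, and let $\bar u$ be the mean of $H$. For a function $g$, define
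\[
\Gamma g = \int g\,dH-\Big(1-\frac2b\Big)g(a)-\frac{g(a+10b)+g(a-10b)}b.
\]
(The two distant points serve to absorb rare, very large values of $\vartheta$.) Since
$D(H)=1$ and $D \le 1$, we have $\E[\Gamma D_\sigma]=\Gamma D \ge 0$. We will prove that
\begin{align}
\E[\Gamma D_\sigma;\sigma\le\alpha(b)] &\le -c\,\P(\sigma\le\alpha(b)), \label{eq:r1}\\
\Gamma D_\sigma &< -2b|p_\sigma| &&\text{for } \alpha(b)<\sigma\le\beta(b), \label{eq:r2}\\
\Gamma D_\sigma &< (\bar u-a)p_\sigma &&\text{for } \sigma>\beta(b). \label{eq:r3}
\end{align}
Since $0<\bar u-a\le2b$, adding these gives $0 \le \Gamma D<(\bar u-a)F(s)$, as desired.
Throughout, $t=b/\sigma$. We use repeatedly that $\int k\,dH \le 1/\epsilon \le b\log^2b$.

For \eqref{eq:r1}, we have $t \ge \log b$. If $|X| \le b/4$, the posterior probability of
the shell is at most $2\varphi_\sigma(3b/4)/\varphi_\sigma(b/2) \le 2e^{-ct^2}$. Moreover,
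$\P_\sigma(|X|>b/4) \le Cb^{-2}+e^{-ct^2}$. The expected posterior probability of the
shell equals $\epsilon D_\sigma(H)$, so $D_\sigma(H)=O(b^{-1}\log^2b)$. Together with
\eqref{eq:a}, this gives \eqref{eq:r1}.

For \eqref{eq:r2}, we have $(\log b)^{1/4} \le t<\log b$. Let $\zeta=(\log b)^{10}/b$. For
$z \ge t-1$, the shell contributes at least $\epsilon e^{t(t/4-1)} \ge \zeta$ to $L(z)$.
Thus, for $y \in [t-1,2t]$ and $|Z| \le \log b$, \eqref{eq:L} gives
\[
L(y+Z) \ge 1-Cb^{-1}\log^2b+\zeta\,\one\{Z\ge0\}.
\]
The event $|Z|>\log b$ contributes $O(1/b)$ to $K(y)$, since $1/L(z) \le 4e^{|z|}$. Hence
$K(y) \le 1-\zeta/3$ on $[t-1,2t]$. If $|\vartheta| \le \sigma^2/(2b)$, then \eqref{eq:k}
shows that $k \le 1-\zeta/3+3b|\vartheta|/\sigma^2$ on the shell. The other values of
$\vartheta$ have probability at most $4b^2/\sigma^4$. Therefore
\[
D_\sigma(H) \le 1-\zeta/3+O(b^{-1}\log^6b).
\]
As $D_\sigma(a) \ge 1-3/\sigma^2$, we get $\Gamma D_\sigma \le -\zeta/4$. On the other
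hand, $2b|p_\sigma|=O(b^{-1}\log^2b)$ by \eqref{eq:p}. This proves \eqref{eq:r2}.

For \eqref{eq:r3}, we have $t<(\log b)^{1/4}$. Let $w=b\,\ell'(a)$. By Taylor's theorem
and \eqref{eq:ell},
\[
k(a+vb)=k(a)\exp(vw-v^2q_v/2) \quad\text{for } |v|\le10,
\]
where $q_v \in [0,t^2]$ is a value of $-b^2\ell''$ on $[-11b,11b]$. Points $u$ of the shell
correspond to $v=(u-a)/b \in [1/2,2]$. Define
\begin{align*}
\Delta &\equiv \frac{\Gamma k-(\bar u-a)k'(a)}{k(a)} \\
&= \int\big(e^{vw-v^2q_v/2}-1-vw\big)\,H(du)
-\frac{e^{10w-50q_{10}}+e^{-10w-50q_{-10}}-2}b.
\end{align*}
Since $e^x \ge 1+x$, the last term, with its sign, is at most $50(q_{10}+q_{-10})/b$. We
split according to the size of $\vartheta$.

If $|\vartheta| \le \sigma$, then $|w| \le Ct$ by \eqref{eq:ka}, and so
$e^{2|w|+t^2}=b^{o(1)}$. Let $q$ be the minimum of $-b^2\ell''$ on $[-11b,11b]$. By
\cref{lem:curvature},
\[
\Delta \le b^{o(1)}w^2-b^{-o(1)}q+b^{-1+o(1)}q \le b^{o(1)}w^2-b^{3-o(1)}/\sigma^4.
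\]
This case has probability at least $1/2$, and in it $k(a) \ge c$ by \eqref{eq:k}.

If $\sigma<|\vartheta|\le\sigma^2$ and $|w| \le \frac14\log b$, then
\[
\Delta \le 2w^2e^{2|w|}+100t^2/b \le 2\sqrt b\,w^2+100\,b\,\vartheta^2/\sigma^4.
\]
If $\sigma<|\vartheta|\le\sigma^2$ and $|w|>\frac14\log b$, then
\[
\Delta \le 2e^{2|w|}-b^{-1}e^{10|w|-50t^2} \le e^{2|w|}(2-b^{1-o(1)})<0.
\]
Lastly, $|\vartheta|>\sigma^2$ has probability at most $\sigma^{-4}$, and there $\Gamma k
\le b\log^2b$.

By \eqref{eq:ka}, $k(a) \le C$ and $w^2 \le Cb^2(1+\vartheta^2)/\sigma^4$ whenever
$|\vartheta| \le \sigma^2$. Averaging over $\vartheta$ therefore gives
\[
\Gamma D_\sigma-(\bar u-a)p_\sigma \le \frac{Cb^{5/2}-b^{3-o(1)}}{\sigma^4}<0. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:maximum}
Under \eqref{eq:setting},
\[
\sup_{b\ge b_0}\xi(b) \le C\Big(\xi(b_0)+\delta+\frac1{\log b_0}\Big).
\]
\end{lemma}

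\begin{proof}
Let $b_j=(3/2)^jb_0$ and $\varepsilon=\delta+1/\log b_0$. Let $e_j^+$ and $e_j^-$ be the
integrals of $|\theta|$ over the positive and negative shells at $b_j$, so that
$\mu(b_{j+1})-\mu(b_j)=e_j^+-e_j^-$. The sum of $e_j^\pm$ over all light shells is at most
$3\sum_j(\log b_j)^{-2} \le C\varepsilon$.

Suppose that the positive shell at $b_j$ is heavy. Let $l \ge j$ be the first index whose
negative shell is heavy. If there is none, set $b_l=\alpha(b_l)=\infty$ and $F(\infty)=0$.
For finite $l$, \cref{lem:shell} shows that $F$ has opposite signs on $[\alpha(b_j),
\beta(b_j)]$ and $[\alpha(b_l),\beta(b_l)]$, so these intervals are disjoint. In either
case,
\[
l>j, \qquad \beta(b_j)<\alpha(b_l), \qquad F(\beta(b_j))>0\ge F(\alpha(b_l)).
\]
Hence $p_\sigma>0$ for some finite $\sigma \in (\beta(b_j),\alpha(b_l)]$, and
$\lambda_\sigma \le C\delta$ by \eqref{eq:p}. For this $\sigma$, the radius $\rho$ in
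\cref{lem:mean} satisfies $b_{j+1} \le \rho$ and $40\rho \le b_l$. All negative shells
between $b_j$ and $b_l$ are light, so that lemma gives $\lambda_\sigma \ge
\mu(b_{j+1})-C\varepsilon$. We conclude that
\[
\mu(b_{j+1}) \le C\varepsilon \quad\text{whenever the positive shell at $b_j$ is heavy.}
\]

Between heavy positive shells, $\mu$ can increase only through light shells. So $\mu(b_i)
\le \varepsilon' \equiv \xi(b_0)+C\varepsilon$ for every $i$, and by symmetry $|\mu(b_i)|
\le \varepsilon'$. Since $l>j$ above, at least one of the two shells at each $b_i$ is
light. Hence $e_i^++e_i^- \le C\varepsilon'$ for all $i$. For any $b \ge b_0$, it follows
that $|\mu(b)| \le C\varepsilon'$ and
\[
\frac1b\int\min(\theta^2,b^2)\,dG \le \xi(b_0)+\sum_{i\ge0}(e_i^++e_i^-)
\min\Big\{\frac{b_{i+1}}b,\frac b{b_i}\Big\} \le C\varepsilon'. \qedhere
\]
\end{proof}

We end with the two elementary lemmas used above. In both, $G$ is an arbitrary prior.

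\begin{lemma}
\label{lem:hellinger}
\textup{(i)} For $s>0$ and $t \ge 1$, we have $\xi(s) \le Csh(s)$ and $T(ts) \le
C\big(h(s)e^{-t^2/4}+h(s)^2\big)$.

\textup{(ii)} In the population model, every distribution $J$ satisfies
\[
D_\sigma(J) \ge 1+\frac{h(\sigma)^2}2-\frac{V+\int u^2\,dJ}{\sigma^2}.
\]
\end{lemma}

\begin{proof}
(i) Take $s=1$, and write $h=h(1)$ and $P_\theta=\Norm(\theta,1)$. For any set $B$, the
Cauchy--Schwarz inequality gives
\[
\Big|\int\big(P_\theta(B)-P_0(B)\big)\,G(d\theta)\Big| \le 2h\sqrt{P_0(B)}+h^2.
\]
For $B=\{|z|>1\}$, the integrand is at least $c\min(\theta^2,1)$. For $B=\{z>0\}$, it
equals $\varphi_1(0)\,\theta\,\one\{|\theta|\le1\}+O(\min(\theta^2,1))$. These two choices
bound $\xi(1)$. For $B=\{|z|>t\}$, the integrand is nonnegative, and it is at least $1/6$
when $|\theta|>t$. Since $P_0(B) \le e^{-t^2/2}$, this bounds $T(t)$.

(ii) Let $f=f_{G,\sigma}$ and $f_J=f_{J,\sigma}$, and let $f_0$ be the density of $X$ given
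$\sigma$. Let $h_J$ and $h_0$ be the Hellinger distances of $f_J$ and $f_0$ from
$\varphi_\sigma$. By convexity of the squared distance, $h_J^2+h_0^2 \le
(V+\int u^2dJ)/(4\sigma^2)$. With $g=\sqrt{f_Jf_0}$,
\[
D_\sigma(J) = \int\frac{g^2}f = \int\frac{(g-f)^2}f+2\int g-1
\ge \|\sqrt g-\sqrt f\|^2+1-\|\sqrt{f_J}-\sqrt{f_0}\|^2.
\]
The last squared norm is at most $2(h_J^2+h_0^2)$. Since $g$ lies between $f_J$ and $f_0$
pointwise, $\|\sqrt g-\sqrt{\varphi_\sigma}\|^2 \le h_J^2+h_0^2$. Hence $\|\sqrt g-\sqrt
f\|^2 \ge h(\sigma)^2/2-(h_J^2+h_0^2)$, and the claim follows.
\end{proof}

\begin{lemma}
\label{lem:pointwise}
\textup{(i)} If $T(r) \le 1/2$, then $m^2 \le S \le C(X^2+r^2+\sigma^2)$.

\textup{(ii)} Let $\sigma=1$, $T(1) \le 1/2$, and $X=z$. Split $L$, $m$, and $S$ into the
contributions of $|\theta| \le 1$ and $|\theta|>1$, with subscripts $\inn$ and $\out$.
Then
\begin{gather}
\tfrac14e^{-|z|} \le L \le e^{z^2/2}, \qquad L \ge 1-\xi(1)(1+|z|)+L_\out, \label{eq:L}\\
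|m_\inn|+S_\inn \le C\xi(1)\,e^{C|z|}, \qquad
|m_\out| \le S_\out \le C\big(\xi(1)+L_\out\big)e^{C|z|}. \label{eq:mS}
\end{gather}
\end{lemma}

\begin{proof}
(i) We use an argument of \citet{jz}. The posterior expectation of
$e^{(X-\theta)^2/(2\sigma^2)}$ equals $\varphi_\sigma(0)/f_{G,\sigma}(X)$, which is at most
$2e^{(|X|+r)^2/(2\sigma^2)}$. By Jensen's inequality, $\E_G[(X-\theta)^2 \mid X] \le
(|X|+r)^2+2\sigma^2\log2$.

(ii) Here $L(z)=\int e^{\theta z-\theta^2/2}\,dG$, and the first bounds in \eqref{eq:L} are
immediate. The last one follows by applying $e^x \ge 1+x$ on $|\theta| \le 1$. On the same
set, $|e^{\theta z-\theta^2/2}-1| \le C|\theta|e^{2|z|}$, so $L\,(|m_\inn|+S_\inn) \le
C\xi(1)e^{2|z|}$. Splitting the outer integral at $|\theta|=4|z|$ gives
\[
LS_\out \le 16z^2L_\out+\int_{|\theta|>1}\theta^2e^{-\theta^2/4}\,dG \le 16z^2L_\out+C\xi(1).
\]
Dividing by $L \ge e^{-|z|}/4$ proves \eqref{eq:mS}.
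\end{proof}

\end{document}
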